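# Sample Requirements for Percentile Tours: Near-Tight Bounds for the Black-Box Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akella, Dixit, Ahmadi, Burdick and Ames find a tour in the best $\epsilon$-fraction of all tours, with confidence $\gamma$, by evaluating $\log(1-\gamma)/\log(1-\epsilon)$ random tours. We determine, up to logarithmic factors, how far this count can be reduced. We allow any adaptive randomized procedure that sees only the exact lengths of the tours it chooses, and we do not charge for computation. Fix $\gamma\in[1/2,1)$, let $\epsilon\le 1/2$, and let $n$ be the number of cities. If $n\epsilon\to\infty$, not even a constant factor can be saved, already when the cities occupy two points of the plane. If $e^{-n}\le\epsilon\le n^{-2}$, then $O(n\log(1/\epsilon)\log n)$ evaluations suffice for arbitrary real weights, and $\Omega(n\log(1/\epsilon))$ are necessary on metric instances. If $\epsilon\le e^{-n}$, the requirement is $\Theta(n^2)$, the same order as for finding an optimal tour.

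**Keywords:** Sampling Methods, Percentile Optimization, Query Complexity, Traveling Salesman Problem

## 1. Introduction

When a cost is available only through an expensive simulation, one often settles for a decision that beats most of the alternatives. This relaxation goes back at least to ordinal optimization [2], and Akella et al. [1] build their risk-aware policy synthesis on it. They show that the best of $\log(1-\gamma)/\log(1-\epsilon)$ uniform samples lies in the best $\epsilon$-fraction with probability at least $\gamma$. Their test case is the traveling salesman problem (TSP).

That theorem gives a sufficient number of evaluations. For a cost with no structure, the good decisions could be anywhere, and one expects no improvement. A tour length, however, is a sum of edge weights, so each evaluation carries information about many other tours.

Existing work measures different things. Domination analysis [3] ranks a heuristic's tour among all tours. For example, Kühn, Osthus and Patel [4] reach the best $n^{-1/29}$-fraction in deterministic polynomial time for $\{0,1\}$ weights. Such algorithms read the whole weight matrix. Black-box complexity [5, 6] counts evaluations, usually until an optimum is found. Reconstruction from additive queries [7] recovers all the weights of a sparse graph. We know of no earlier work that determines the number of tour evaluations needed for a given percentile.

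**Motivating Questions:** Can an adaptive procedure exploit additivity to beat the sample count of [1]? If so, at which percentile does the improvement begin, and how large can it be?

**Our Contributions:** Let $Q$ be the least number of exact tour evaluations that suffices on every instance. For fixed $\gamma\in[1/2,1)$ and large $n$, we prove the following.

| Range of $\epsilon$ | Lower bound on $Q$ | Upper bound on $Q$ |
|---|---|---|
| $1/n\le\epsilon\le 1/2$ | $\Omega(1/\epsilon)$ | $O(1/\epsilon)$, from [1] |
| $n^{-2}\le\epsilon\le 1/n$ | $\Omega(n)$ | $O(n\log^2 n)$ |
| $e^{-n}\le\epsilon\le n^{-2}$ | $\Omega(n\log(1/\epsilon))$ | $O(n\log(1/\epsilon)\log n)$ |
| $\epsilon\le e^{-n}$ | $\Omega(n^2)$ | $O(n^2)$ |

In the first row, the leading constant of [1] is optimal whenever $n\epsilon\to\infty$. For fixed $\epsilon$ and large $n$, not one evaluation can be saved. In the third row, the dependence on $1/\epsilon$ falls from linear to logarithmic, with no assumption of sparsity, symmetry or boundedness on the weights.

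The upper bound learns a surrogate cost that may be inaccurate. Its key step shows that whenever the surrogate has large errors, almost every tour admits local improvements that more than compensate for them.

Several ingredients are borrowed. The surrogate uses the savings of Clarke and Wright [10] and the hash-and-median estimator of streaming sketches [8, 9]. Geometrically separated scales appear in lower bounds for sparse recovery [11]. Lemma 3 is a standard second-moment count of Hamilton cycles, as in [12].

**Structure:**

*Section 2 - Preliminaries* defines the model and states the concentration inequality we use.

*Section 3 - Optimality of Uniform Sampling* treats the range $\epsilon\gg 1/n$.

*Section 4 - A Lower Bound for Extreme Percentiles* treats the range $\epsilon<1/n$.

*Section 5 - Identification of Good Tours from a Surrogate* proves the upper bound and assembles the table.

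## 2. Preliminaries

**General Notation:** Logarithms are natural unless a base is shown. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. An *instance* assigns a real weight $w(i,j)$ to each *arc*, meaning each ordered pair of distinct cities in $\{1,\dots,n\}$. It is *metric* if the weights are positive, symmetric and satisfy the triangle inequality. A *tour* is an ordering $\sigma=(\sigma_1,\dots,\sigma_n)$ of the cities. Its length is $w(\sigma)=\sum_p w(\sigma_p,\sigma_{p+1})$, where $\sigma_{n+1}=\sigma_1$.

**Percentile Optimization:** We use the notion of a good decision from [1, Section 5].

**Definition 1.** A tour is *$\epsilon$-good* if at most an $\epsilon$-fraction of all tours are strictly shorter.

**Definition 2.** An *$N$-evaluation procedure* knows $n,\epsilon,\gamma$, but not $w$. It chooses at most $N$ tours by measurable rules that may be adaptive and randomized. It is told the exact length of each and returns a shortest one. We let $Q(n,\epsilon,\gamma)$ be the least $N$ for which some such procedure returns an $\epsilon$-good tour with probability at least $\gamma$ on every instance.

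Allowing an unevaluated tour as output would change $Q$ by at most one. Also, $Q$ is nonincreasing in $\epsilon$ and nondecreasing in $\gamma$. Sorting the tours shows that at least an $\epsilon$-fraction are $\epsilon$-good, which gives our baseline.

**Theorem 1 (Adapted from Theorem 7 in [1]).** *For $\epsilon,\gamma\in(0,1)$,*
$$Q(n,\epsilon,\gamma)\le\lceil N_0\rceil,\qquad N_0=\frac{\log(1-\gamma)}{\log(1-\epsilon)}.$$

**Concentration for Random Tours:** For a nonempty set $A$ of tours, the convex distance is
$$d(\sigma,A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{\sigma'\in A}\sum_{p:\,\sigma_p\ne\sigma'_p}\alpha_p .$$

**Theorem 2 (Adapted from Theorem 5.1 in [13]).** *For a uniformly random tour $\sigma$, we have $\mathbb P(A)\,\mathbb E\exp\big(d(\sigma,A)^2/16\big)\le1$.*

We need the following standard consequence.

**Lemma 1.** *Let $Y=\sum_j f_j(\sigma)$, where $f_j\in[0,1]$ depends only on the entries of $\sigma$ in a set $I_j$ of positions. Suppose that $|I_j|\le a$ for all $j$, that each position lies in at most $a'$ of these sets, and that $aa'\le5$. Then, for uniform $\sigma$ and $0\le y<z$,*
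$$\mathbb P[Y\le y]\,\mathbb P[Y\ge z]\le e^{-(z-y)^2/(80z)},\qquad \mathbb P[Y\le \mathbb EY/2]\le e^{-\mathbb EY/320}.$$

*Proof.* We may assume that $A=\{Y\le y\}$ is nonempty. Given $\sigma$, put $\alpha_p=\sum_{j:\,p\in I_j}f_j(\sigma)$. Then $\alpha_p\le a'$ and $\sum_p\alpha_p\le aY(\sigma)$, so $\|\alpha\|_2^2\le5Y(\sigma)$. For every $\sigma'\in A$,
$$\sum_{p:\,\sigma_p\ne\sigma'_p}\alpha_p\ge Y(\sigma)-Y(\sigma')\ge Y(\sigma)-y .$$
Hence $d(\sigma,A)^2\ge h(Y(\sigma))/5$, where $h(v)=(v-y)_+^2/v$ and $h(0)=0$. Theorem 2 gives $\mathbb P(A)\,\mathbb E e^{h(Y)/80}\le1$. The function $h$ is nondecreasing and convex. Monotonicity gives the first claim, and Jensen's inequality with $y=\mathbb EY/2$ gives the second. ∎

## 3. Optimality of Uniform Sampling

### 3.1 Notation and Setting

For a set $A$ of $a$ cities, the *two-site instance* places $A$ at $(1,0)$ and all other cities at $(0,0)$, with Euclidean distances. Adding $1$ to every distance gives an equivalent metric instance with weights in $\{1,2\}$.

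A tour with $Y$ edges inside $A$ has length $2(a-Y)$. The tours with no such edge therefore all have the same length $2a$, and every other tour is shorter.

**Problem 1.** Determine how many evaluations are needed to find an $\epsilon$-good tour of a two-site instance.

### 3.2 A Matching Lower Bound

**Lemma 2.** *If $2\le a\le n/2$, the fraction of tours with no edge inside $A$ is at most $e^{-a(a-1)/n}$.*

*Proof.* Generate a uniform cyclic order by first arranging the other $n-a$ cities, and then inserting the cities of $A$ one at a time into uniformly chosen gaps. After $i$ insertions that create no adjacency inside $A$, exactly $2i$ of the $n-a+i$ gaps touch $A$. The required fraction is therefore
$$\prod_{i=0}^{a-1}\Big(1-\frac{2i}{n-a+i}\Big)\le e^{-a(a-1)/n}.\qquad∎$$

**Theorem 3.** *For all $\gamma,\eta\in(0,1)$ there is a constant $K$ with the following property. If $K/n\le\epsilon\le1/2$, every procedure that returns an $\epsilon$-good tour with probability at least $\gamma$ on all two-site instances needs at least $(1-\eta)N_0$ evaluations.*

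*Proof.* Throughout, $o(1)$ refers to $n\epsilon\to\infty$, uniformly over $\epsilon\le1/2$. Let $\ell=-\log(1-\epsilon)$, and let $a$ be the least positive integer with $a(a-1)>n\ell$. Then $a=(1+o(1))\sqrt{n\ell}\to\infty$ and $a=O(\sqrt n)$. By Lemma 2, a tour of length $2a$ is not $\epsilon$-good.

Choose $A$ uniformly among the sets of size $a$. Fix the random choices of an $N$-evaluation procedure, and run it with every evaluation answered by $2a$. The tours it chooses form a graph $\mathcal G$ that has at most $nN$ edges and does not depend on $A$. If $A$ spans no edge of $\mathcal G$, this run is the true run and the procedure fails.

Let $B$ contain each city independently with probability $q=(a+a^{2/3})/n$. Harris' inequality [14] states that decreasing events are positively correlated under a product measure. Hence
$$\mathbb P[B\text{ spans no edge of }\mathcal G]\ge(1-q^2)^{nN}=e^{-(1+o(1))\ell N}.$$
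By Chebyshev's inequality, $\mathbb P[|B|<a]\le2a^{-1/3}$. We can couple the sets so that $A\subseteq B$ whenever $|B|\ge a$. Averaging over the procedure's random choices gives
$$1-\gamma\ge e^{-(1+o(1))\ell N}-o(1).$$
Thus $N\ge(1-o(1))N_0$. ∎

**Corollary 1.** *For fixed $\epsilon\in(0,1/2]$ and $\gamma\in(0,1)$, we have $Q(n,\epsilon,\gamma)=\lceil N_0\rceil$ for all large $n$.*

*Proof.* Choose $\eta$ with $(1-\eta)N_0>\lceil N_0\rceil-1$, and apply Theorems 1 and 3. ∎

### 3.3 Example

In [1], $299$ evaluations give a tour in the $99$th percentile with $95\%$ confidence. By Corollary 1, for large $n$ no procedure achieves this guarantee with $298$ evaluations.

## 4. A Lower Bound for Extreme Percentiles

### 4.1 Notation and Setting

A single cheap edge can be found with $O(n)$ evaluations, because that many tours cover all edges. To obtain a larger bound, we hide the cheap edge behind expensive ones.

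Number the undirected edges $1,\dots,m$, where $m=\binom n2$. Fix $p\in(0,1/200]$ and $M\ge1$. Choose independently:

- a set $H$ containing each edge with probability $p$;
- a uniformly random edge $g$;
- uniform variables $U_1,\dots,U_m\in[0,1]$.

Define symmetric weights by
$$w(e)=M^eU_e\,\mathbf 1[e\in H]-\mathbf 1[e=g].\tag{1}$$
Adding $M^m+2$ to every weight puts all weights in $[M^m+1,\,2M^m+2]$, so the instance becomes metric. This shifts every tour length by a known constant, and we may work with (1).

**Problem 2.** Show that every $\epsilon$-good tour of (1) must use $g$, and that finding $g$ takes many evaluations.

### 4.2 Hiding an Edge from Adaptive Evaluations

A tour that omits $g$ has nonnegative length. A tour that contains $g$ and avoids $H$ has length $-1$. Let $X$ be the fraction of tours of the second kind.

**Lemma 3.** *With probability at least $0.89$, we have $X\ge(1-p)^n/(n-1)$.*

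*Proof.* Condition on $g$. Then $\mathbb EX=2(1-p)^n/(n-1)$. Write $1+\theta=(1-p)^{-1}$, so that $\theta\le1/199$. Let $T,T'$ be the edge sets of two independent uniform tours containing $g$. Then
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E(1+\theta)^{|T\cap T'|}.$$

Fix $T$ and a set $S\subseteq T\setminus\{g\}$ of size $j\le n-2$. Contracting the paths of $S\cup\{g\}$ shows that at most $2^{j+1}(n-2-j)!$ directed Hamilton cycles contain these edges. Exactly $2(n-2)!$ contain $g$. Therefore
$$\sum_{|S|=j}\mathbb P[S\subseteq T']\le\binom{n-1}{j}\frac{2^j(n-2-j)!}{(n-2)!}=\frac{2^j}{j!}\cdot\frac{n-1}{n-1-j}\le\frac{4^j}{j!}.$$
For $j=n-1$ the sum equals $1/(n-2)!$, which satisfies the same final bound.

Expanding over subsets $S$ gives $\mathbb E(1+\theta)^{|T\cap T'|}\le(1+\theta)e^{4\theta}\le e^{5\theta}$. By Chebyshev's inequality, $\mathbb P[X<\mathbb EX/2]\le4(e^{5\theta}-1)<0.11$. ∎

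An exact real answer can carry arbitrarily many bits, so counting bits does not bound what a procedure learns. The next lemma uses the separated scales in (1) to show that an evaluation effectively examines only $1/p$ new edges on average.

**Lemma 4.** *For every $N$-evaluation procedure, the returned tour contains $g$ with probability at most*
$$\frac{N/p+n}{m}+\frac{C(n,N)}{M},$$
*where $C(n,N)$ does not depend on $M$.*

*Proof.* Fix the procedure's random choices, and assume that it makes exactly $N$ evaluations. Let $q_t\in\{0,1\}^m$ be the incidence vector of its $t$-th tour.

*Step 1: computing the answers by elimination.* We maintain a list of triples $(e_i,v_i,z_i)$, indexed by some of the earlier steps. Each consists of a pivot edge, a vector in $\mathbb R^m$ and a number. The vector $v_i$ equals $1$ at $e_i$ and vanishes at all earlier pivots.

At step $t$, by triangularity there are unique coefficients $c_i$ such that $q'_t=q_t-\sum_ic_iv_i$ vanishes at all existing pivots. We *inspect* the edges in the support of $q'_t$ in decreasing order, stopping at the first one that belongs to $H$.

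- If there is such an edge $e_t$, set $v_t=q'_t/q'_t(e_t)$ and $z_t=\langle v_t,w\rangle$. Answer $\sum_ic_iz_i+q'_t(e_t)z_t$, and add the new triple to the list.
- If there is none, answer $\sum_ic_iz_i-q'_t(g)$.

In both cases the answer is the true length $\langle q_t,w\rangle$.

The vectors $v_t$ depend only on $H$ and the sequence of tours. There are finitely many possibilities for these, so all entries of the vectors are bounded in absolute value by some $K=K(n,N)$. Since $e_t$ is the largest edge of $H$ in the support of $v_t$,
$$z_t=M^{e_t}U_{e_t}+\xi_t,\qquad \xi_t=\sum_{f\in H,\ f<e_t}v_t(f)M^fU_f-v_t(g).\tag{2}$$
In particular, $|\xi_t|\le K(m+1)M^{e_t-1}$.

*Step 2: replacing the stored numbers by independent noise.* For $0\le j\le N$, let experiment $j$ follow the rules above with one change. At a step $t\le j$ that has a pivot, it sets $z_t=M^{e_t}U'_t$, where the $U'_t$ are fresh uniform variables. Experiment $0$ is the true run.

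Experiments $j-1$ and $j$ agree up to the choice of $z_j$. Until then, they depend only on $H,g,U'_1,\dots,U'_{j-1}$. Condition on these variables. If step $j$ has no pivot, the two experiments coincide.

Otherwise, condition also on all $U_f$ with $f\ne e_j$. Every later vector $v_t$ vanishes at $e_j$, so the rest of the run is the same function of $z_j$ in both experiments. By (2), the two conditional laws of $z_j$ are uniform on intervals of length $M^{e_j}$ that are offset by $\xi_j$. Their total variation distance is at most $K(m+1)/M$.

Summing over $j$, the joint law of $g$ and the returned tour changes by at most $NK(m+1)/M$ between experiments $0$ and $N$.

*Step 3: removing $g$.* Define the *blind run* as experiment $N$ with the term $-q'_t(g)$ omitted from the answers. This run is independent of $g$. Let $J$ be the set of edges it inspects. A step without a pivot inspects the whole support of $q'_t$. Hence the blind run coincides with experiment $N$ whenever $g\notin J$.

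The blind run depends on $H$ only through its inspections. Each edge inspected for the first time therefore belongs to $H$ with conditional probability $p$. At most $N$ edges of $H$ are found, so $p\,\mathbb E|J|\le N$.

It follows that $g$ lies in $J$ or in the tour returned by the blind run with probability at most $(N/p+n)/m$. Together with Step 2, this proves the lemma. ∎

**Theorem 4.** *Let $n\ge100$ and $0<\epsilon<1/n$. Suppose an $N$-evaluation procedure returns an $\epsilon$-good tour with probability at least $1/2$ on all metric instances. Then*
$$N\ge\min\Big\{\frac n{12}\log\frac1{n\epsilon},\ \frac{n^2}{1200}\Big\}.$$

*Proof.* Take $p=\min\{\frac1{2n}\log\frac1{n\epsilon},\frac1{200}\}$. Then $(1-p)^n\ge e^{-2pn}\ge n\epsilon$. By Lemma 3, $X>\epsilon$ with probability at least $0.89$. In that event, every $\epsilon$-good tour contains $g$. Applying Lemma 4 and letting $M\to\infty$ gives
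$$\frac12\le0.11+\frac{N}{pm}+\frac2{n-1}.$$
Hence $N\ge0.36\,pm\ge pn^2/6$. ∎

## 5. Identification of Good Tours from a Surrogate

### 5.1 Notation and Setting

In this section $w$ is arbitrary, $n\ge7$ and $0<\epsilon\le1/2$.

**Problem 3.** Find a tour at least as short as the best of about $1/\epsilon$ uniform samples, without evaluating all of them.

For distinct cities $i,x,j,k,l$, define
$$s_x(i,j)=w(i,j)-w(i,x)-w(x,j),\qquad \Delta(i,x,j,k,l)=s_x(i,j)-s_x(k,l).$$
Replacing the consecutive cities $i,x,j,k,l$ of a tour by $i,j,k,x,l$ changes its length by $\Delta(i,x,j,k,l)$. We call this move a *relocation*. From now on, $\Delta$ denotes the value at five uniformly random distinct cities. Exchanging $(i,j)$ with $(k,l)$ shows that its law is symmetric about zero.

The analysis uses one scale $\tau$, which the procedure does not need to know. Set
$$\lambda=\big\lceil3\cdot10^8\log(400/\epsilon)\big\rceil,\qquad \tau=\inf\big\{t>0:\ \mathbb E\min(|\Delta|/t,1)\le\lambda/n\big\}.$$
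Let $\phi(z)=\min(|z|/\tau,1)$ if $\tau>0$, and let $\phi(z)=\mathbf 1[z\ne0]$ if $\tau=0$. Then
$$\mathbb E\phi(\Delta)\le\lambda/n,\quad\text{with equality if }\tau>0.\tag{3}$$
In both cases, $\sum_i\phi(z_i)<1$ implies $\sum_i|z_i|\le\tau$.

The procedure first picks a uniformly random city $x$. Let $\mathcal A$ be the set of arcs that avoid $x$. It then picks a uniformly random $e_0\in\mathcal A$ and works with the normalized weights
$$u(e)=s_x(e)-s_x(e_0),\qquad e\in\mathcal A.$$

**Lemma 5.** *There is a constant $\kappa$ such that every tour satisfies $w(\sigma)=\kappa+\sum_{e\in\sigma\cap\mathcal A}u(e)$. Each value $u(e)$ can be found with four evaluations. Consequently, $4n^2$ evaluations suffice to find an optimal tour.*

*Proof.* Deleting $x$ from $\sigma$ leaves a path with $n-2$ arcs. The sum of $s_x$ along this path is
$$w(\sigma)-\sum_{i\ne x}\big(w(i,x)+w(x,i)\big),$$
which proves the first claim.

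Two arcs $e,e'\in\mathcal A$ with no common city lie on a cycle $C$ through all cities other than $x$. Inserting $x$ into $e$ gives a tour of length $w(C)-s_x(e)$, and likewise for $e'$. Two evaluations therefore give $s_x(e)-s_x(e')$. Choosing $e'$ disjoint from both $e$ and $e_0$ gives $u(e)$ in four evaluations.

Reading all of $u$ determines an optimal tour, which we then evaluate. ∎

### 5.2 Learning the Surrogate

Let $b\le n$ be prime, and label the cities other than $x$ by $0,\dots,n-2$. Divide the labels into *groups* of $b$ consecutive labels, leaving fewer than $b$ at the end. Write $G[a]$, with $a\in\mathbb Z_b$, for the cities of a group $G$. For distinct groups $G,G'$ and $t\in\mathbb Z_b$, the corresponding *block* is
$$\{(G[a],G'[a+t]):a\in\mathbb Z_b\}.$$
The arcs of a block have no cities in common. Each arc between distinct groups lies in exactly one block.

**Lemma 6.** *For any labeling, the sums of $u$ over all blocks can be found with $O(n^2/b)$ evaluations.*

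*Proof.* Using Lemma 5, read $u$ on the arcs from each label to the next, and on all blocks with $t=0$. There are $O(n^2/b)$ such arcs. Evaluating the tour $x,0,1,\dots,n-2$ then gives $\kappa$.

For a block with $t\ne0$, evaluate the tour that begins
$$x,\ G[0],\ G'[t],\ G[t],\ G'[2t],\ G[2t],\ \dots,\ G[(b-1)t],\ G'[0]$$
and continues through the remaining cities in increasing order of label. This is a tour because $b$ is prime.

Its arcs from $G$ to $G'$ form the desired block. Its arcs from $G'$ to $G$ have already been read. The remaining cities form at most three runs of consecutive labels, so at most three other arcs in $\mathcal A$ are unknown. Reading them determines the block sum. There are at most $n^2/b$ blocks. ∎

Let $\mu$ be the average of $\phi(u(e))$ over $e\in\mathcal A$.

**Lemma 7.** *Suppose $n\ge2000\lambda$. With $O(n\lambda\log n)$ evaluations, one can find a set $S\subseteq\mathcal A$ and the values of $u$ on $S$ such that, with probability at least $0.8$,*
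$$\mu\le20\lambda/n\qquad\text{and}\qquad |u(e)|\le3\tau\,\phi(u(e))\quad\text{for all }e\in\mathcal A\setminus S.\tag{4}$$

*Proof.* A uniform arc $e\in\mathcal A$ shares a city with $e_0$ with probability at most $4/(n-1)$. Conditional on sharing none, and averaging also over $x$ and $e_0$, the value $u(e)$ has the law of $\Delta$. By (3),
$$\mathbb E\mu\le\lambda/n+4/(n-1)\le2\lambda/n.$$
Thus $\mu\le20\lambda/n$ with probability at least $0.9$. Fix $x$ and $e_0$ for which this holds.

By Bertrand's postulate, there is a prime $b$ with $n/(2000\lambda)\le b\le n/(1000\lambda)$. Take a uniformly random labeling and apply Lemma 6, at a cost of $O(n\lambda)$ evaluations. Estimate $u(e)$ by the sum over its block, or by zero if $e$ has no block.

A fixed arc $e$ has no block with probability at most $3b/(n-1)\le0.01$. Otherwise, condition on the labels of its ends. Each other arc of its block is then uniform among the arcs of $\mathcal A$ disjoint from $e$, and these make up at least half of $\mathcal A$. The expected sum of $\phi(u(\cdot))$ over the other arcs is thus at most $2b\mu\le0.04$. By Markov's inequality, the estimate errs by more than $\tau$ with total probability at most $0.05$.

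Repeat with $R$ independent labelings, where $R$ is the least odd integer with $R\ge\log_2(10n^2)$. Let $\tilde u(e)$ be the median estimate. It errs by more than $\tau$ with probability at most $2^R(0.05)^{R/2}\le2^{-R}$. So with probability at least $0.9$, we have $|\tilde u(e)-u(e)|\le\tau$ for all $e$.

Let $S$ consist of the $20\lambda n$ arcs with the largest $|\tilde u|$, and read $u$ on $S$. Every arc with $|\tilde u|>2\tau$ has $|u|>\tau$, and hence $\phi(u)=1$. There are at most $\mu|\mathcal A|\le20\lambda n$ such arcs, so all of them belong to $S$. Outside $S$ we therefore have $|u|\le3\tau$, which gives (4). ∎

The surrogate cost is $\hat w(\sigma)=\sum_{e\in\sigma\cap S}u(e)$. Computing it requires no further evaluations.

### 5.3 Compensating for the Surrogate's Error

Divide the positions of $\sigma$ into $\lfloor n/5\rfloor$ consecutive windows of length five, and put $\Delta_j=\Delta(\sigma_{5j-4},\dots,\sigma_{5j})$. A relocation keeps the first and last city of its window fixed, so the effects of relocations in different windows add. Performing all those that shorten the tour reduces its length by
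$$\operatorname{gain}(\sigma)=\sum_j(\Delta_j)_- .$$
Finding and evaluating the resulting tour takes at most $n/5+2$ evaluations.

The next lemma shows that the same scale $\tau$ controls both this gain and the surrogate's error.

**Lemma 8.** *Suppose $n\ge2000\lambda$ and (4) holds. There is a constant $\rho$ such that all but an $\epsilon/40$-fraction of tours satisfy*
$$|w(\sigma)-\hat w(\sigma)-\rho|\le\frac{\lambda\tau}{50}\qquad\text{and}\qquad\operatorname{gain}(\sigma)\ge\frac{\lambda\tau}{24}.\tag{5}$$

*Proof.* If $\tau=0$, then $u$ vanishes outside $S$, and (5) holds for every tour with $\rho=\kappa$. Assume that $\tau>0$, and let $\sigma$ be uniform.

*The error.* Let $r=u$ on $\mathcal A\setminus S$ and $r=0$ on all other arcs. Define
$$Y_\pm=\frac1{3\tau}\sum_p r(\sigma_p,\sigma_{p+1})_\pm .$$
By (4), each of the $n$ normalized terms lies in $[0,1]$, and $\mathbb EY_\pm\le n\mu\le20\lambda$. Medians $m_\pm$ of these variables are therefore at most $40\lambda$.

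Apply the first inequality of Lemma 1 with $a=a'=2$ on each side of each median. With $t=\lambda/300$, this gives
$$\mathbb P\big[|Y_\pm-m_\pm|\ge t\big]\le4\exp\Big(-\frac{t^2}{80\cdot41\lambda}\Big)\le4e^{-\lambda/(3\cdot10^8)}\le\frac{\epsilon}{100}.$$
By Lemma 5, $w-\hat w=\kappa+3\tau(Y_+-Y_-)$. Set $\rho=\kappa+3\tau(m_+-m_-)$. Outside the two exceptional events, $|w-\hat w-\rho|\le6\tau t=\lambda\tau/50$.

*The gain.* Put $Y=\sum_j\phi((\Delta_j)_-)$, so that $\operatorname{gain}(\sigma)\ge\tau Y$. By the symmetry of $\Delta$ and the equality in (3),
$$\mathbb EY=\Big\lfloor\frac n5\Big\rfloor\frac{\lambda}{2n}\ge\frac\lambda{12}.$$
The second inequality of Lemma 1, with $a=5$ and $a'=1$, gives $\mathbb P[Y<\lambda/24]\le e^{-\lambda/3840}\le\epsilon/400$.

The three exceptional probabilities sum to at most $9\epsilon/400<\epsilon/40$. ∎

**Theorem 5.** *There is an absolute constant $C$ such that, for $n\ge7$, $0<\epsilon\le1/2$ and $\gamma\in(0,1)$,*
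$$Q(n,\epsilon,\gamma)\le\min\Big\{4n^2,\ \ C\,n\log\frac1\epsilon\,\log n\,\Big\lceil\log_2\frac1{1-\gamma}\Big\rceil\Big\}.$$

*Proof.* Lemma 5 gives the first bound. It also gives the second when $n<2000\lambda$, because $\lambda=O(\log(1/\epsilon))$. Otherwise, proceed as follows.

1. Learn $\hat w$ by Lemma 7.
2. Draw $\lceil3/\epsilon\rceil$ independent uniform tours, without evaluating them. Let $\hat\sigma$ minimize $\hat w$ among them.
3. Perform all shortening relocations in the windows of $\hat\sigma$, and evaluate the resulting tour $\sigma^\circ$.

This uses $O(n\lambda\log n)$ evaluations.

Condition (4) fails with probability at most $0.2$. Given (4), some drawn tour violates (5) with probability at most $(4/\epsilon)(\epsilon/40)=0.1$. No drawn tour is $\epsilon$-good with probability at most $e^{-3}<0.05$.

Suppose none of these events occurs, and let $\sigma^*$ be an $\epsilon$-good drawn tour. Then
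$$w(\hat\sigma)\le\hat w(\hat\sigma)+\rho+\frac{\lambda\tau}{50}\le\hat w(\sigma^*)+\rho+\frac{\lambda\tau}{50}\le w(\sigma^*)+\frac{\lambda\tau}{25}.$$
Consequently,
$$w(\sigma^\circ)\le w(\hat\sigma)-\frac{\lambda\tau}{24}\le w(\sigma^*).$$
Thus $\sigma^\circ$ is $\epsilon$-good with probability greater than $1/2$. Repeating independently $\lceil\log_2\frac1{1-\gamma}\rceil$ times and keeping the shortest evaluated tour gives confidence $\gamma$. ∎

**Corollary 2.** *For fixed $\gamma\in[1/2,1)$ and all large $n$, the bounds in the table of Section 1 hold, with constants depending only on $\gamma$.*

*Proof.* The upper bounds follow from Theorems 1 and 5. Theorem 3 with $\eta=1/2$ gives $Q=\Omega(1/\epsilon)$ for $K/n\le\epsilon\le1/2$. Monotonicity then gives $Q=\Omega(n)$ for all smaller $\epsilon$, which settles the first two rows. For $\epsilon\le n^{-2}$ we have $\log\frac1{n\epsilon}\ge\frac12\log\frac1\epsilon$, so Theorem 4 gives the last two rows. ∎

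### 5.4 Examples

For $\epsilon=n^{-10}$, Theorem 1 prescribes on the order of $n^{10}$ evaluations. The true requirement lies between the orders $n\log n$ and $n\log^2n$.

For $\epsilon=e^{-n}$, at least $n!\,e^{-n}$ tours are $\epsilon$-good. Even so, finding one takes as many evaluations in the worst case as finding an optimal tour, up to a constant factor.

## 6. Conclusion

For the black-box TSP, the sample count of [1] is asymptotically optimal when $\epsilon\gg1/n$. Below $\epsilon=n^{-2}$, the requirement grows only logarithmically in $1/\epsilon$, within a factor $\log n$, until it reaches order $n^2$.

Several questions remain. Our bounds differ by a factor of at most $O(\log n)$ for $e^{-n}<\epsilon\le n^{-2}$, and by at most $O(\log^2n)$ for $n^{-2}<\epsilon<1/n$. The instances of Section 4 are metric but not planar, and their weights span widely separated scales, so planar or bounded-precision instances may be easier. Finally, the procedure of Section 5 relies on noise-free evaluations, has very large constants, and still scores about $1/\epsilon$ tours on its surrogate. A practical version would have to address all three.
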